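# On Replacing Missing Edges with Additional States in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network structure that misses edges can sometimes be repaired by giving its nodes more states. We ask how many states such a repair needs. We first identify the edges that can be replaced in this way. We then show that, when the used structure is a polytree and variables have $q$ states, it suffices to give each node $q^{1+\tau}$ states, where $\tau$ is the size of a minimum vertex cover attached to that node. For the high-order edges of Huang and Darwiche, $\tau$ is found by bipartite matching. Our main result is that this number of states is then *exactly* optimal, for every $q\ge2$ on trees and above an explicit threshold on all polytrees. It can be exponentially smaller than the number used by the known construction. For the other replaceable edges, the exponent $1+\tau$ remains optimal, even for approximate recovery, but is NP-hard to compute. Beyond polytrees, it is undecidable whether a given exponent can be attained.

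## 1. Introduction

Learning with a Bayesian network (BN) starts from a structure, and this structure limits what can be learned. If it misses edges, then no choice of parameters may yield the data-generating distribution. One remedy is to keep the structure and give its nodes more states. A familiar example is the conversion of a high-order Hidden Markov Model (HMM) into a first-order one (He, 1988).

Huang & Darwiche (2021) turned this remedy into a general tool. To *harmlessly delete* an edge $U\to X$, one picks another directed path from $U$ to $X$ and stores a copy of $U$ in each of its intermediate nodes. Edges that have such a path are called *high-order*. This allowed them to treat missing edges as a state-space abstraction (Chang & Fung, 1990; Wellman & Liu, 1994), and then to study recovery from such abstractions using Testing Bayesian Networks.

Their construction leads to a question that appears not to have been asked: *how many states are the missing edges worth?* The answer says how severe an abstraction the modeling error amounts to, and how large an ordinary BN must be to recover from it. Copying is only one option. A node could sample a variable ahead of time, store a code for several variables, or use states that depend on the true parameters in an arbitrary way.

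We answer this question for polytrees, using two insights. The first is that the states of a node should store a vertex cover of the dependencies that cross it, and that minimum covers can be chosen consistently at all nodes. The second is that, for high-order edges, a maximum matching across a node can be turned into a BN whose support forces every one of these states. Together they give a formula with no slack, down to binary variables in the case of trees.

Several earlier ideas enter our treatment. Wang et al. (2008) observed that a latent tree can emulate any BN if each latent variable has as many states as the whole network. Our upper bound uses jointrees (Lauritzen & Spiegelhalter, 1988), with the shape of the tree and the directions of its edges prescribed. Hidden cardinalities are bounded below by nonnegative rank (Zjawin et al., 2021), and hence by rectangle covers (Yannakakis, 1991). Matchings across cuts define a graph width (Vatshelle, 2012) and give lower bounds for decision diagrams (Razgon, 2014). Our asymptotic bound uses random relations, as Berkholz & Vinall-Smeeth (2023) did for factorized databases. These works do not determine the cost of missing edges. Two features of BNs must be handled: Conditional Probability Tables (CPTs) are normalized, and the parents of a polytree node are independent.

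Section 2 identifies the edges that can be replaced by states. Section 3 gives our construction for polytrees, and Section 4 shows that it is exactly optimal for high-order edges. Section 5 treats other edges and other structures, and Section 6 concludes. All proofs are in the supplementary material that follows the references.

## 2. State-Space Expansions

Variables are written $X$, their states $x$, and sets of variables $\mathbf X$. Throughout, $G$ is the true directed acyclic graph (DAG), and $H$ is the used DAG, obtained by deleting edges from $G$. Every variable of $G$ has states $\mathbb Z_q$, where $q\ge2$.

A *family* consists of a node, called its *head*, and the parents of that node in $G$. All other graph terms refer to $H$ unless we prefix them with $G$. A node is an ancestor and a descendant of itself, but not a *proper* one.

**Definition 1.** *An 'expansion' of $H$ replaces each node $V$ by a finite variable $Z_V$, together with a map $sup$ from the states of $Z_V$ onto $\mathbb Z_q$. A BN over the expansion 'realizes' the joint distribution of the variables $V=sup(Z_V)$. The expansion 'recovers' $G$ iff it can realize the distribution of every BN over $G$.*

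This is the notion of reducibility in Definition 3 of Huang & Darwiche (2021). We write $|Z_V|$ for the number of states of $Z_V$.

**Definition 2.** *Let $\mathbf R(V)$ be the set of roots that are ancestors of $V$. Node $U$ is 'available' at $V$ iff $\mathbf R(U)\subseteq\mathbf R(V)$. A missing edge $U\to X$ is 'replaceable' iff $U$ is available at $X$.*

**Theorem 1.** *Some expansion of $H$ recovers $G$ iff every missing edge is replaceable.*

This preliminary result follows from standard reasoning about common ancestors; see Steudel & Ay (2015) and Evans (2016). High-order edges are replaceable. If $H$ has a single root, then all edges are.

## 3. Replacing Edges in Polytrees

We assume from now until Section 5.2 that $H$ is a connected polytree and that all missing edges are replaceable. We call $H$ a *tree* if it has a single root.

**Definition 3.** *Remove node $V$ from $H$. Each component containing a child of $V$ is a 'lower side' of $V$. The components containing parents of $V$ together form its 'upper side.' Two nodes are 'split' at $V$ iff they belong to a common family and lie on different sides of $V$.*

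**Definition 4.** *A 'cover' at $V$ is a set of nodes, distinct from $V$ and available at $V$, that includes a member of every pair split at $V$. The size of a smallest cover is denoted $\tau(V)$.*

Covers always exist, as we show in Appendix B. One might expect that saving states at one node would cost states at another. The next result shows that the minimum covers can all be used at once.

**Theorem 2.** *There is an expansion of $H$ that recovers $G$ and has $|Z_V|=q^{1+\tau(V)}$ at every node $V$.*

For an example, let $H$ have roots $A_1,\dots,A_r$, where $r\ge 2$, and edges
$$A_1,\dots,A_r\to V\to Y\to X.$$
Suppose the edges $A_i\to X$ are missing. Harmless deletion gives $q^{r+1}$ states to both $V$ and $Y$.

The pairs split at $V$ are $(A_i,X)$ and $(A_i,Y)$, so $\{X,Y\}$ is a cover at $V$. Similarly, $\{X\}$ is a cover at $Y$. Hence, $q^3$ and $q^2$ states suffice, whatever the value of $r$. Node $V$ samples $Y$ and $X$ in advance and forgets the roots.

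## 4. The Exact Cost of High-Order Edges

Suppose now that all missing edges are high-order. Every pair split at $V$ then joins a proper ancestor of $V$ to a node on a lower side, so the split pairs form a bipartite graph. Some ancestors have to be in every cover.

**Definition 5.** *A proper ancestor of $V$ is 'pinned' iff it is a $G$-parent of some descendant of $V$ that is unavailable at $V$. We define:*

- *$\varphi(V)$: the number of pinned nodes;*
- *$d(V)$: the largest number of pinned $G$-parents of one unavailable descendant of $V$, or zero if no node is pinned;*
- *$\nu(V)$: the size of a maximum matching among the split pairs that have no pinned member.*

The following is our main result.

**Theorem 3.** *If all missing edges are high-order, then $\tau(V)=\varphi(V)+\nu(V)$. If also $q!\ge q^{d(V)}$, then some BN over $G$ has a distribution that can be realized only by expansions with*
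$$|Z_V|\ \ge\ q^{\,1+\varphi(V)+\nu(V)}.$$

The bound holds however many states the other nodes have. The condition on $q$ is met by every $q\ge2$ when $d(V)\le1$. This includes all trees, where no node is pinned. It is also met whenever $q\ge2d(V)$, since $q!\ge q^{q/2}$.

When the condition holds at all nodes, Theorems 2 and 3 say that one expansion is smallest at every node simultaneously. Its cardinalities can be computed in polynomial time.

We can now tell when copying is optimal. Even if repeated copies are merged, harmless deletion stores at $V$ the upper member of every split pair. Under the condition of Theorem 3, this is optimal iff some matching saturates all the unpinned upper members. That happens at the interior nodes of an $r$-th order HMM, where the hidden nodes at times $t-r+i$ and $t+i$ can be matched across time $t$, for $0<i<r$. This gives the usual count of $q^r$ states.

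The example of Section 3 illustrates three further points.

**Matrix rank does not give the answer.** Take $r=2$ and fix a state of $V$. The joint table with rows $(a_1,a_2)$ and columns $(y,x)$ has rank at most $q^2-q+1$, because all its rows have proportional marginals on $Y$. For binary variables, rank therefore shows at most that $V$ needs six states. It needs eight.

**A new root can raise the cost.** Add a root $W$ and an edge $W\to Y$ to both DAGs. Node $X$ is no longer available at $V$, so all $A_i$ are pinned. For $q\ge2r$, the cost at $V$ rises from $q^3$ to $q^{r+1}$, although the missing edges are unchanged.

**Some condition on $q$ is needed.** In this modified example, $V$ can instead sample the whole function from $Y$ to $X$. This takes $q^{1+q}$ states, which is fewer than $q^{r+1}$ when $r>q$.

## 5. Beyond High-Order Edges and Polytrees

### 5.1. Other Edges and Approximate Recovery

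The exponent of Theorem 2 is optimal for all replaceable edges. It stays optimal if we only ask the realized distribution to have a small overlap with the true one.

**Theorem 4.** *Fix $G$, $H$ and $0<\delta<1$. There is $c>0$ such that, for all large $q$, some BN over $G$ has the following property. Any expansion that realizes a distribution within total variation distance $1-\delta$ of this BN satisfies, at every node $V$,*
$$|Z_V|\ \ge\ c\,\big(q/\log^2 q\big)^{1+\tau(V)}.$$

However, we lose both tractability and exactness once edges are not high-order.

**Theorem 5.** *Suppose $H$ consists of a root $V$ and its children. Computing $\tau(V)$ is NP-hard. Moreover, there is such a pair $G,H$ with $q=2$ for which $q^{1+\tau(V)}=64$, yet an expansion with $|Z_V|=48$ recovers $G$.*

### 5.2. General Structures

When $H$ is not a polytree, a code can be much cheaper than a set of variables. Let $M$ have root parents $A_1,\dots,A_r$. Let leaf $T_i$ have as parents $M$ and all roots except $A_i$, and suppose the edges $A_i\to T_i$ are missing. It is enough for $M$ to store its own value and $A_1+\dots+A_r \bmod q$, which takes $q^2$ states.

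This is an instance of index coding. Combining it with results of Li (2023) and Effros et al. (2015) shows that no algorithm can do for general DAGs what matching does in Theorem 3.

**Theorem 6.** *The following problem is undecidable. We are given DAGs $G$ and $H$ whose missing edges are all high-order, a node $M$ and an integer $r$. Is there some $q\ge2$ for which $G$ is recovered by an expansion with $q^{1+r}$ states at $M$ and $q$ states at every other node?*

## 6. Conclusion

We studied how many states are needed to make up for missing edges. For polytrees, the answer is governed by a vertex cover at each node. It is exact for high-order edges under the condition of Theorem 3, and has the right exponent in all cases. Our results concern joint distributions over variables of equal cardinality. We have not determined the exact cost when $q!<q^{d(V)}$, when cardinalities differ, or when only one query has to be preserved.

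## References

Berkholz, C. and Vinall-Smeeth, H. A dichotomy for succinct representations of homomorphisms. In *ICALP*, 2023. arXiv:2209.14662.

Chang, K. and Fung, R. M. Refinement and coarsening of Bayesian networks. In *UAI*, 1990.

Chor, B. and Goldreich, O. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17(2), 1988.

Effros, M., El Rouayheb, S., and Langberg, M. An equivalence between network coding and index coding. *IEEE Transactions on Information Theory*, 61(5), 2015. arXiv:1211.6660.

Evans, R. J. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43(3), 2016.

He, Y. Extended Viterbi algorithm for second order hidden Markov process. In *ICPR*, 1988.

Huang, H. and Darwiche, A. On recovering from modeling errors using testing Bayesian networks. In *ICML*, PMLR 139:4402–4411, 2021.

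Kushilevitz, E. and Nisan, N. *Communication Complexity*. Cambridge University Press, 1997.

Lauritzen, S. L. and Spiegelhalter, D. J. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B*, 50(2), 1988.

Li, C. T. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69(6), 2023. arXiv:2205.11461.

Razgon, I. On OBDDs for CNFs of bounded treewidth. In *KR*, 2014.

Seigal, A. and Montúfar, G. Mixtures and products in two graphical models. *Journal of Algebraic Statistics*, 9(1), 2018.

Steudel, B. and Ay, N. Information-theoretic inference of common ancestors. *Entropy*, 17(4), 2015.

Vatshelle, M. *New Width Parameters of Graphs*. PhD thesis, University of Bergen, 2012.

Wang, Y., Zhang, N. L., and Chen, T. Latent tree models and approximate inference in Bayesian networks. *Journal of Artificial Intelligence Research*, 32, 2008.

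Wellman, M. P. and Liu, C.-L. State-space abstraction for anytime evaluation of probabilistic networks. In *UAI*, 1994.

Yannakakis, M. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 1991.

Zjawin, B., Wolfe, E., and Spekkens, R. W. Restricted hidden cardinality constraints in causal models. arXiv:2109.05656, 2021.

---

# Supplementary Material

## A. Proof of Theorem 1

**Necessity.** Suppose $U\to X$ is missing and $R\in\mathbf R(U)\setminus\mathbf R(X)$. Make $R$ uniform, copy it along a directed path to $U$, and copy $U$ to $X$. Then $X=R$. In any BN over an expansion, $Z_R$ and $Z_X$ are independent, so this distribution cannot be realized.

**Sufficiency.** Given a BN over $G$, sample independently for each node $U$ a function $F_U$ from the instantiations of its $G$-parents to $\mathbb Z_q$, drawing each value from the CPT of $U$. Evaluating these functions yields the distribution of the BN.

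Assign each $U$ to one root in $\mathbf R(U)$, and let $Z_V$ list the functions assigned to roots in $\mathbf R(V)$. Roots sample their lists independently, and every other node merges the lists of its parents. Every $G$-ancestor of $V$ is available at $V$, so its function is listed in $Z_V$. Hence, $V$ is a function of $Z_V$, and this function does not depend on the CPTs. ∎

## B. Proof of Theorem 2

We use the following fact.

**(F)** *If $U$ is available at $X$, then it is available at every node on the undirected path between them.*

Indeed, the descendants of any root in $\mathbf R(U)$ form a subtree that contains both $U$ and $X$.

**Covers exist.** Consider a pair split at $V$, in a family with head $X$. If $X=V$, both members are available at $V$. Otherwise, some member $U$ lies on a different side from $X$. It is available at $X$, and hence at $V$ by (F).

**Choosing consistent covers.** Let $\mathbf B_V$ consist of $V$ and a minimum cover at $V$. Among all such choices, minimize
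$$\sum_V\sum_{U\in\mathbf B_V}\operatorname{dist}(U,V),\tag{1}$$
where distance is measured in the undirected tree underlying $H$.

Take adjacent nodes $V$ and $W$. Removing their edge leaves parts $\mathbf V\ni V$ and $\mathbf W\ni W$. Define
$$\mathbf B'_V=\big((\mathbf B_V\cup\mathbf B_W)\cap\mathbf V\big)\cup\big(\mathbf B_V\cap\mathbf B_W\cap\mathbf W\big),$$
and define $\mathbf B'_W$ symmetrically. In words, a node held only by the farther of $V$ and $W$ is moved to the nearer. The total size is unchanged, $V\in\mathbf B'_V$, and all members of $\mathbf B'_V$ are available at $V$ by (F).

We check that $\mathbf B'_V$ meets each pair split at $V$. Since $\mathbf W$ lies within one side of $V$, the pair has a member $A\in\mathbf V$. If the other member is also in $\mathbf V$, we are done because $\mathbf B_V\cap\mathbf V\subseteq\mathbf B'_V$.

So let the other member be $Y\in\mathbf W$, and suppose $A\notin\mathbf B'_V$. Then $A\notin\mathbf B_V\cup\mathbf B_W$, so $Y\in\mathbf B_V$ and $Y$ is available at $V$. It remains to show $Y\in\mathbf B_W$.

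This is clear if $Y=W$ or if the pair is split at $W$. The only other possibility is that $V$ is a parent of $W$ and $Y$ lies in the component of $H-W$ containing another parent. But then $\mathbf R(Y)$ lies in that component while $\mathbf R(V)\subseteq\mathbf V$, contradicting availability.

The same argument applies to $\mathbf B'_W$. As the total size is unchanged, both new sets come from minimum covers. Moving any node would decrease (1), so nothing moved. That is, $\mathbf B_W\cap\mathbf V\subseteq\mathbf B_V$ for all adjacent $V,W$. Consequently, for each $U$, the nodes $V$ with $U\in\mathbf B_V$ form a connected set containing $U$.

**Building a jointree.** Let $\mathbf C_V$ be the union of $\mathbf B_V$ and the sets $\mathbf B_P$ for parents $P$ of $V$. Form a tree $J$ with one vertex for each $\mathbf B_V$ and one for each $\mathbf C_V$, by joining $\mathbf C_V$ to $\mathbf B_V$ and to each $\mathbf B_P$. The vertices containing $U$ form a subtree $J_U$, which includes all neighbors of its $\mathbf B$-vertices.

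Suppose $U$ and $U'$ share a family but $J_U$ and $J_{U'}$ are disjoint. The shortest path between these subtrees has two distinct $\mathbf C$-vertices as its ends. It therefore passes through a vertex $\mathbf B_V$ containing neither node. Then $U$ and $U'$ lie on different sides of $V$, so they form a split pair missed by $\mathbf B_V$, which is impossible.

Pairwise intersecting subtrees of a tree have a common vertex. Each family is therefore contained in a vertex of $J$, and $J$ is a jointree for $G$.

Let $Pr$ be the distribution of a BN over $G$. By the jointree factorization, $Pr$ is the product of the vertex marginals divided by the product of the separator marginals. After cancellation, every $\mathbf x$ with $Pr(\mathbf x)>0$ satisfies
$$Pr(\mathbf x)=\prod_V\frac{Pr(\mathbf c_V)}{\prod_{P\to V}Pr(\mathbf b_P)},\tag{2}$$
where $P$ ranges over the parents of $V$ in $H$.

**Directing the jointree.** Distinct parents $P$ of $V$ have disjoint sets $\mathbf R(P)$. Every $G$-ancestor of a member of $\mathbf B_P$ is available at $P$. The sets $\mathbf B_P$ therefore have pairwise disjoint sets of $G$-ancestors, and are mutually independent under $Pr$. So the factor for $V$ in (2) equals
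$$Pr(\mathbf b_V\mid \mathbf b_P\text{ for all }P\to V).$$

Let the states of $Z_V$ be the instantiations of $\mathbf B_V$, and let $sup$ return the value of $V$. Use these conditional probabilities as CPTs, filling undefined rows arbitrarily. By (2), the instantiation induced by $\mathbf x$ has probability $Pr(\mathbf x)$. These probabilities sum to one, so the expansion realizes $Pr$. ∎

## C. Proof of Theorem 3

Every BN over an expansion has the following properties, the last two by d-separation.

- **(Z1)** $V$ is a function of $Z_V$.
- **(Z2)** The sides of $V$ are mutually independent given $Z_V$.
- **(Z3)** Each root outside $\mathbf R(V)$ is independent of $Z_V$ and the other roots taken together.

**The split pairs.** Since missing edges are high-order, all members of a family are ancestors of its head $X$. If $X=V$, the other members are on the upper side. If $X$ is not a descendant of $V$, their paths to $X$ avoid $V$, so they are all on one side.

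A split pair thus requires $X$ to be a proper descendant of $V$. Each member of the family is then an ancestor of $V$ or lies on the side of $X$. So the pair consists of a proper ancestor $A$ of $V$ and a node $Y$ on the side of $X$, possibly $X$ itself.

If $X$ is unavailable at $V$, then $A$ is pinned, and the pair $(A,X)$ forces it into every cover. Otherwise, $A$ and $Y$ are both available. The pairs without a pinned member therefore form a bipartite graph on available nodes. König's theorem gives $\tau=\varphi+\nu$, where we drop the argument $V$.

**Normalizing a matching.** Call a pair $(A,Y)$ *direct* if $A\to Y$ is an edge of $G$. In the above bipartite graph, choose a maximum matching with as many direct pairs as possible. Let $\mathbf Y$ be its lower nodes, let $A_Y$ be the partner of $Y$, and let $\mathbf A$ be the set of partners. Call $Y$ direct if its pair is.

For each $Y\in\mathbf Y$ that is not direct, choose a common $G$-child $\chi(Y)$ of $A_Y$ and $Y$. We have $\chi(Y)\in\mathbf Y$, since otherwise we could replace $(A_Y,Y)$ by the direct pair $(A_Y,\chi(Y))$. For $X\in\mathbf Y$, let $I(X)=\chi^{-1}(X)$.

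**The hard network.** Make $V$, the pinned nodes and the nodes in $\mathbf A$ independent and uniform. Define each $X\in\mathbf Y$ as follows, with arithmetic modulo $q$.

- If $X$ is direct, set
$$X=A_X+\sum_{Y\in I(X)}A_Y\,Y.\tag{3}$$
- If $X$ is not direct and $I(X)\ne\emptyset$, choose $X^*\in I(X)$ and set
$$X=X^*+A_{X^*}+\sum_{Y\in I(X)\setminus\{X^*\}}A_Y\,Y.\tag{4}$$
- Otherwise, make $X$ uniform, independently of its $G$-parents.

Each right-hand side involves only $G$-parents of $X$.

Next, let $\mathbf O$ be the set of nodes on lower sides that are unavailable at $V$. It is disjoint from $\mathbf Y$. Make the roots in $\mathbf O$ uniform. Every other $W\in\mathbf O$ has a parent in $\mathbf O$; fix one and call it $p(W)$.

Assign each pinned node to one of its $G$-children that is an unavailable descendant of $V$. Each $W$ receives at most $d$ nodes. Since $q^d\le q!$, we can associate distinct permutations of $\mathbb Z_q$ with the instantiations of the nodes assigned to $W$. Let $W$ be the result of applying the selected permutation to $p(W)$.

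All remaining nodes are constant. Consider any realization of this BN, and any state $z$ of $Z_V$ with positive probability.

**State $z$ determines the pinned nodes.** An instantiation $\mathbf p$ of the pinned nodes defines a function $g_{\mathbf p}$ from the roots in $\mathbf O$ to all of $\mathbf O$. As these roots vary, each $p(W)$ takes every value. So $g_{\mathbf p}$ determines all the selected permutations, and hence $\mathbf p$.

Suppose $\mathbf p$ and $\mathbf p'$ are both possible given $z$. By (Z3), any instantiation $\mathbf r$ of the roots in $\mathbf O$ extends to an instantiation $\mathbf o$ of $\mathbf O$ that is possible given $z$. By (Z2), both $(\mathbf p,\mathbf o)$ and $(\mathbf p',\mathbf o)$ have positive probability. Thus $g_{\mathbf p}(\mathbf r)=\mathbf o=g_{\mathbf p'}(\mathbf r)$. This holds for every $\mathbf r$, so $\mathbf p=\mathbf p'$.

**Rectangles are small.** Let $S$ be the support of $(\mathbf A,\mathbf Y)$, which is the solution set of (3) and (4). Let $\Pi$ be the set of nodes $Y$ that occur in a product $A_YY$, and put $f=|\Pi|$.

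Each $A_Y$ occurs exactly once in the equations. Each equation has exactly one such variable outside a product. There are therefore $\nu-f$ equations, and $f$ nodes of $\mathbf Y$ have no equation. This gives $|S|=q^{\nu+f}$.

We claim that any nonempty rectangle $\mathcal A\times\mathcal Y\subseteq S$ has at most $q^f$ elements. First, both $\mathcal A$ and $\mathcal Y$ project injectively onto the coordinates indexed by $\Pi$:

- Given $\mathbf y$ and $(a_Y)_{Y\in\Pi}$, each equation determines its remaining $\mathbf A$-variable.
- Given $\mathbf a$ and the values of the nodes in $\Pi$, Equation (3) determines the direct nodes. Every remaining node is $X^*$ for some $X\in\mathbf Y$ that comes later in a topological order of $G$. These nodes are determined by (4), in reverse topological order.

Now add all the equations. Apart from $\sum_{Y\in\Pi}A_YY$, every term involves only $\mathbf A$ or only $\mathbf Y$. Taking the alternating sum over the four combinations of $\mathbf a,\mathbf a'\in\mathcal A$ and $\mathbf y,\mathbf y'\in\mathcal Y$ gives
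$$\sum_{Y\in\Pi}(a_Y-a'_Y)(y-y')=0 \pmod q.$$

We finish as in the classical bound for the inner product function (Kushilevitz & Nisan, 1997). The differences within the two projections generate subgroups $D,D'\subseteq\mathbb Z_q^f$ with $D'\subseteq D^\perp$. By duality for finite abelian groups, $|D||D^\perp|=q^f$, whether or not $q$ is prime. Each projection lies in a coset of its subgroup, so $|\mathcal A||\mathcal Y|\le q^f$.

**Counting states.** By (Z2), the support of $(\mathbf A,\mathbf Y)$ given $z$ is a rectangle in $S$. State $z$ also determines one of the $q^{1+\varphi}$ instantiations of $V$ and the pinned nodes.

These nodes are independent of $(\mathbf A,\mathbf Y)$. For each of their instantiations, the corresponding rectangles must therefore cover $S$. This takes at least $q^{\nu+f}/q^f=q^\nu$ states. Hence, $|Z_V|\ge q^{1+\varphi+\nu}$. ∎

The bound does not depend on having zeros in the CPTs. We used only (Z1)–(Z3), which are closed conditions on the joint distribution of $Z_V$ and the original variables. By compactness, the bound holds in a neighborhood of the hard network, which includes BNs with strictly positive CPTs.

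## D. Proof of Theorem 4

Let $n$ be the number of nodes, and put
$$L=\lceil 8n^3/\delta\rceil,\qquad s=\lceil 4nL\ln q\rceil,\qquad t=sL^2,\qquad m=\lfloor q/t\rfloor.$$
We use only $tm$ states of each variable, viewed as pairs of a *tag* in $\mathbb Z_t$ and a *body* in $\{1,\dots,m\}$.

**The hard network.** For each node $X$, form a set $S_X$ by including each instantiation of its family independently with probability $1/L$. For large $q$, some choice of these sets has two properties.

**(a)** For every instantiation of the $G$-parents of $X$ and every tag of $X$, at least $m/(2L)$ bodies give a member of $S_X$.

**(b)** Divide the family of $X$ into two nonempty parts and choose $s$ instantiations of each. Then at most $2s^2/L$ of the $s^2$ combinations belong to $S_X$.

Indeed, Chernoff and union bounds give failure probabilities at most $nq^ne^{-m/(8L)}$ and $n2^nq^{ns}e^{-s^2/(3L)}$. Both tend to zero.

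Define $Pr$ as follows. The tag of a root is uniform. The tag of any other node is the sum of the tags of its parents in $H$. The body is uniform among those allowed by $S_X$.

Since $H$ is a polytree, the tag of $U$ is the sum of the tags in $\mathbf R(U)$. By (a) and the chain rule, any instantiation of $k$ nodes has probability at most $(2L/m)^k$.

Property (b) has a standard consequence (Chor & Goldreich, 1988). Let $\mu,\mu'$ be subprobability vectors on the instantiations of the two parts, with entries at most $1/s$. Then
$$(\mu\times\mu')(S_X)\le 2/L.\tag{5}$$
This holds because each vector is dominated by a mixture of uniform distributions on sets of size $s$.

**Exposed nodes.** Let $Pr'$ be the distribution of a BN over an expansion that realizes a distribution within distance $1-\delta$ of $Pr$. Multiply the probability of each of its outcomes by $\min\{1,Pr(\mathbf x)/Pr'(\mathbf x)\}$, where $\mathbf x$ is the realized instantiation.

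The resulting measure $\lambda$ has mass at least $\delta$. It is bounded by $Pr'$, and its marginal on the original variables is bounded by $Pr$. In particular, it is supported on outcomes that satisfy all relations $S_X$ and all tag identities.

Fix $V$. In a given outcome, call $U$ *exposed* if $Pr'(u\mid z_V)>1/s$. Node $V$ is always exposed. We bound three events under $\lambda$.

1. *Some split pair has no exposed member.* Fix the pair $U,U'$ and its family. Divide the family into the members on the side of $U$ and the rest. By (Z1) and (Z2), these parts are independent under $Pr'$ given $z_V$. Restricting them to unexposed values of $U$ and $U'$ leaves entries at most $1/s$, so (5) applies. Summing over pairs and families gives mass at most $2n^3/L$.

2. *Some root has a tag whose $Pr'$-probability exceeds $L/t$.* Each root has at most $t/L$ such tags, and its tag is uniform under $Pr$. The mass is at most $n/L$.

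3. *Event 2 fails, and some node $U$ that is unavailable at $V$ is exposed.* Choose $R\in\mathbf R(U)\setminus\mathbf R(V)$, and condition on $Z_V$ and the other roots. At most $s$ values of $U$ are exposed. Each determines the tag of $R$ through the tag identity. By (Z3), the mass is at most $sL/t=1/L$ for each $U$, and $n/L$ in total.

These events have total mass at most $4n^3/L\le\delta/2$. Outside them, the exposed nodes are $V$ together with a cover at $V$. So some fixed set $\mathbf B$ of size $k\ge1+\tau(V)$ is the exposed set on outcomes of mass at least $\delta2^{-n-1}$.

On these outcomes, $\mathbf B$ takes at most $|Z_V|s^k$ instantiations. Therefore,
$$\delta2^{-n-1}\le |Z_V|\,s^k\,(2L/m)^k.$$
Since $m/(2Ls)=\Theta(q/\log^2q)$, which exceeds one for large $q$, the theorem follows. ∎

## E. Proof of Theorem 5

Given an undirected graph $F$, give the root $V$ a child $U_i$ for each vertex $i$, and children $Y_e,T_e$ for each edge $e=ij$. The missing edges are $U_i\to Y_e$, $U_j\to Y_e$ and $Y_e\to T_e$.

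All nodes are available at $V$. The split pairs are $(Y_e,T_e)$ and the pairs within each set $\{U_i,U_j,Y_e\}$. A cover must contain one of $Y_e,T_e$ for each $e$, and a vertex cover of $F$ among the $U_i$. Conversely, all the $Y_e$ together with any vertex cover of $F$ form a cover. So $\tau(V)$ is the number of edges of $F$ plus its vertex cover number, which is NP-hard to compute.

Now let $F$ be a triangle and $q=2$, so that $\tau(V)=5$. Condition on one of the sixteen instantiations of $V$ and the $Y_e$. The $T_e$ become independent of each other and of the $U_i$. The distribution of the $U_i$ has the form
$$f(u_1,u_2)\,g(u_1,u_3)\,h(u_2,u_3).$$

Such a table is a mixture of three product distributions; compare Seigal & Montúfar (2018). To see this, relabel the states of $U_1$ so that $\det f\ge0$. Both $2\times2$ slices obtained by fixing $u_3$ then have nonnegative determinant. Each can be made a nonnegative matrix of rank at most one by lowering its top-left entry. These two matrices give two product terms, and the two amounts removed give a third.

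Let $Z_V$ store $V$, the $Y_e$ and the mixture component. All children are independent given $Z_V$, so $16\cdot3=48$ states suffice. ∎

## F. Proof of Theorem 6

A *communication network* is a DAG whose nodes each hold some messages and demand others. The *inputs* of a node are the messages it holds and its incoming links. The network is *solvable over $q$* if all demands can be decoded when messages take $q$ values and each link carries one of $q$ values, computed from the inputs of its tail. Li (2023, Theorem 22 of the arXiv version) proved that it is undecidable whether a given network is solvable over some $q\ge2$.

We apply the construction of Effros et al. (2015), and include its short argument so that all values of $q$ are covered. Let the network have $r$ links. Give $H$ a root for each message and for each link, and a node $M$ that is a child of all roots. Create the following *requests*.

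1. For each link, a request that wants this link and knows the inputs of its tail.
2. For each demand, a request that wants this message and knows the inputs of the demanding node.
3. For each link, a request that wants this link and knows all messages.

Each request becomes a leaf whose parents are $M$ and the roots it knows. The edge from the root it wants is missing, and is high-order through $M$. We write $\mathbf x$ for the values of the message roots and $\mathbf y$ for those of the link roots.

Suppose the network is solvable over $q$, with link $e$ carrying $F_e(\mathbf x)$. Let $Z_M$ store $M$ and the $r$ sums $y_e+F_e(\mathbf x) \bmod q$. A request of type 1 or 2 obtains the values on the incoming links by subtraction. It then computes either $F_e(\mathbf x)$, and hence $y_e$, or the demanded message. A request of type 3 computes $F_e(\mathbf x)$ directly. Each leaf thus learns all its $G$-parents and can use its true CPT. So the expansion recovers $G$.

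Conversely, suppose an expansion of the stated size recovers $G$. Some value $m$ of $M$ has at most $q^r$ preimages under $sup$. Realize the BN in which the roots are uniform, $M=m$, and each leaf copies the root it wants.

For each $(\mathbf x,\mathbf y)$, choose a state $z(\mathbf x,\mathbf y)$ of $Z_M$ with positive conditional probability. The CPT of each leaf decodes the wanted root from this state and the known roots. By the requests of type 3, the map $\mathbf y\mapsto z(\mathbf x,\mathbf y)$ is injective. It is therefore a bijection onto the preimages of $m$.

Fix one such preimage $z_0$, and let $\mathbf y(\mathbf x)$ be the unique solution of $z(\mathbf x,\mathbf y)=z_0$. Let the links carry $\mathbf y(\mathbf x)$. The decoders of type 1, evaluated at $z_0$, compute each link from the inputs of its tail. Those of type 2 decode all demands. So the network is solvable over $q$. ∎
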